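# Vertex Connectivity and the Conditional Independence Statements Described by Two Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The covariance graph $H$ of a random vector with $n$ components describes its Conditional Independence (CI) statements up to some size $\nu$ of the conditioning set. The concentration graph $G$ describes them from some size $\mu$ on. For connected graphs, Malouche bounded $\mu$ and $\nu$ in terms of the separability orders of $H$ and $G$. We replace the separability order by the vertex connectivity $\kappa$ and obtain $\nu\le\kappa(G)-1$ and $\mu\ge n-\kappa(H)-1$. We then show that both bounds are attained for every sufficiently connected pair $(G,H)$, by a model whose CI statements are exactly those displayed by the two graphs. Such a gaussoid exists when $\kappa(G)+\kappa(H)\ge n$, and such a finite-valued distribution exists when $\kappa(G)+\kappa(H)\ge n+1$. Both thresholds are optimal. Such a regular Gaussian distribution exists when $\kappa(G)+\kappa(H)\ge(7n-6)/4$, and need not exist when this sum equals $\lfloor 3n/2\rfloor-2$.

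**Keywords:** graphical models; conditional independence; faithfulness; vertex connectivity; double Markovian models

**MSC:** 62H22; 62R01; 05C40; 05C50

## 1. Introduction

A graphical model replaces a long list of CI statements by a graph from which they can be read. Two undirected graphs are commonly attached to a random vector $(X_v)_{v\in V}$. In the *concentration graph* $G$, a missing edge means that two variables are independent given all the others. In the *covariance graph* $H$, it means that they are marginally independent. Under standard axioms, separation in either graph yields further CI statements [2,3].

Malouche [1] measured how much each graph describes by two integers. The covariance graph gives exactly the statements $X_u\perp\!\!\!\perp X_v\mid X_S$ with $|S|\le\nu$, and the concentration graph gives exactly those with $|S|\ge\mu$. For connected $G$ and $H$ and $n=|V|$, his main theorem [1, Theorem 2] states that

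$$\nu\le \operatorname{so}(G)-1,\qquad \mu\ge n-\operatorname{so}(H)-1. \tag{1}$$

The *separability order* $\operatorname{so}$ is the maximum, over non-adjacent pairs, of the size of a smallest separator of the pair. He called a distribution *CC-faithful* if the two graphs together display all its CI statements, and asked which conditions on the graphs make this possible.

The case of one graph is well understood. Every graph has a faithful distribution [4], which can be taken to be regular Gaussian [5]. If a distribution is faithful to one connected graph, then its other graph is complete [6]. Trees force faithfulness of Gaussian distributions [7,8], and cycles are treated in [1, Corollary 1].

For two graphs, Boege, Kahle, Kretschmer and Röttger [9] studied the union $\langle G,H\rangle$ of the two sets of displayed statements, together with its Gaussian model. They bounded the dimension of the model and proved it smooth when $G\cup H$ is complete. They also showed that $\langle G,H\rangle$ need not even be a semigraphoid. We know of no earlier theorem that realizes $\langle G,H\rangle$ for two non-complete graphs subject only to a connectivity or degree condition.

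Our first result, Theorem 1, replaces the maximum in (1) by the corresponding minimum, which is the vertex connectivity:

$$\nu\le \kappa(G)-1,\qquad \mu\ge n-\kappa(H)-1. \tag{2}$$

The gain over (1) can be as large as $n-4$. The proof of (2) is short. Most of the paper shows that (2) cannot be improved even when both graphs are known, provided that they are sufficiently connected. Theorems 2 and 3 and Proposition 1 give the following.

| Class | A CC-faithful model attaining (2) exists for every pair with $\kappa(G)+\kappa(H)$ at least | None exists for some pairs with $\kappa(G)+\kappa(H)$ equal to |
|---|---|---|
| Gaussoids | $n$ | $n-1$ |
| Finite-valued distributions | $n+1$ | $n$ |
| Regular Gaussian distributions | $(7n-6)/4$ | $\lfloor 3n/2\rfloor-2$ |

The last column assumes $n\ge4$. The Gaussian case is the hardest, because zeros are prescribed in a matrix and in its inverse at the same time. We bound the real dimension of the solution set from below by a theorem of Borsuk–Ulam type. We then use Gauss sums to show that every additional CI statement lowers this dimension. The exact Gaussian threshold is not determined here.

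Section 2 fixes the notation, and Section 3 proves (2). Section 4 treats gaussoids and finite-valued distributions. Section 5 treats Gaussian distributions, and Section 6 gives lower bounds for the Gaussian threshold.

## 2. Preliminaries

Throughout, $|V|=n\ge2$, and $\mathbf V$ is the set of unordered pairs of distinct elements of $V$. Juxtaposition denotes union, so that $Suv=S\cup\{u,v\}$.

### 2.1. Undirected Graphs

For a graph $G$ on $V$ and $U\subseteq V$, the induced subgraph on $U$ is $G_U$. The *connectivity* $\kappa(G)$ is the least size of a set $S$ for which $G_{V\setminus S}$ is disconnected, and is $n-1$ if $G$ is complete. It is at most the minimum degree. If $G$ is not complete, then

$$n-\kappa(G)=\max\{|A|+|B| : A,B\ne\emptyset \text{ are disjoint and no edge of } G \text{ joins them}\}. \tag{3}$$

We always have $\kappa(G)\le\operatorname{so}(G)$. For $n\ge4$, delete one edge from the complete graph on $n-1$ vertices and attach a pendant vertex. The resulting graph has $\kappa=1$ and $\operatorname{so}=n-3$.

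### 2.2. Relations

A *couple* is a symbol $(uv|S)$ with $uv\in\mathbf V$ and $S\subseteq V\setminus uv$. Its *order* is $|S|$. A *relation* $\mathcal L$ is a set of couples, and $\phi_l(\mathcal L)$ is the set of its couples of order $l$. The *dual* of $\mathcal L$ is

$$\mathcal T(\mathcal L)=\{(uv|S):(uv|V\setminus Suv)\in\mathcal L\}.$$

We write $\mathbf c(P)$ for the set of couples with $X_u\perp\!\!\!\perp X_v\mid X_S$ under a distribution $P$. If $P$ is Gaussian with positive definite covariance matrix $\Sigma$, we also write $\mathbf d(\Sigma)$. For a graph $G$, the relation $\mathbf s(G)$ consists of the couples $(uv|S)$ such that $S$ separates $u$ from $v$. Thus $(uv|S)\in\mathcal T(\mathbf s(H))$ exactly when no path of $H_{Suv}$ joins $u$ and $v$. By the definition of $\kappa$,

$$(uv|S)\in\mathbf s(G)\Rightarrow|S|\ge\kappa(G),\qquad (uv|S)\in\mathcal T(\mathbf s(H))\Rightarrow|S|\le n-2-\kappa(H). \tag{4}$$

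A *gaussoid* [5] is a relation closed under the following rules.

- **(G1)** $(uw|S)$ and $(uv|Sw)$ imply $(uv|S)$ and $(uw|Sv)$.
- **(G2)** $(uv|Sw)$ and $(uw|Sv)$ imply $(uv|S)$ and $(uw|S)$.
- **(G3)** $(uv|S)$ and $(uw|S)$ imply $(uv|Sw)$ and $(uw|Sv)$.
- **(G4)** $(uv|S)$ and $(uv|Sw)$ imply $(uw|S)$ or $(vw|S)$.

A relation satisfying (G1) is a *semigraphoid*, and one satisfying (G2) is a *pseudographoid*. A relation satisfies (G3) if and only if its dual satisfies (G2).

The concentration graph $G=(V,E)$ and the covariance graph $H=(V,F)$ of $\mathcal L$ are defined by

$$uv\notin E\iff(uv|V\setminus uv)\in\mathcal L,\qquad uv\notin F\iff(uv|\emptyset)\in\mathcal L.$$

We use three facts from [5].

- **(F1)** If $\mathcal L$ satisfies (G2), then $\mathbf s(G)\subseteq\mathcal L$. Dually, if it satisfies (G3), then $\mathcal T(\mathbf s(H))\subseteq\mathcal L$.
- **(F2)** The relation $\mathbf d(\Sigma)$ is a gaussoid, and $\mathcal T(\mathbf d(\Sigma))=\mathbf d(\Sigma^{-1})$.
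- **(F3)** Every $\mathbf s(G)$ has the form $\mathbf d(\Sigma)$. Hence $\mathbf s(G)$ and its dual are gaussoids.

Following [9], for any two graphs on $V$ put

$$\langle G,H\rangle=\mathbf s(G)\cup\mathcal T(\mathbf s(H)).$$

Its dual is $\langle H,G\rangle$. If $G$ and $H$ are connected, then (4) shows that they are the concentration and covariance graphs of $\langle G,H\rangle$. A relation is *CC-faithful* if it equals $\langle G,H\rangle$ for its own two graphs.

Finally, $\nu=\nu(\mathcal L)$ is the largest integer at most $n-2$ such that $\phi_l(\mathcal L)=\phi_l(\mathcal T(\mathbf s(H)))$ for all $l\le\nu$. Likewise, $\mu=\mu(\mathcal L)$ is the least non-negative integer such that $\phi_l(\mathcal L)=\phi_l(\mathbf s(G))$ for all $l\ge\mu$.

## 3. Connectivity Bounds on $\mu$ and $\nu$

In this section we prove (2), and show that each graph fails at every order beyond its bound.

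**Theorem 1.** *Let $\mathcal L$ be a relation whose concentration graph $G$ and covariance graph $H$ are connected.*

*(i) Suppose that $\mathbf s(G)\subseteq\mathcal L$, as holds for every pseudographoid. Then $\phi_l(\mathcal L)\neq\phi_l(\mathcal T(\mathbf s(H)))$ whenever $\kappa(G)\le l\le n-2$. In particular, $\nu\le\kappa(G)-1$.*

*(ii) Suppose that $\mathcal T(\mathbf s(H))\subseteq\mathcal L$, as holds under (G3). Then $\phi_l(\mathcal L)\ne\phi_l(\mathbf s(G))$ whenever $0\le l\le n-2-\kappa(H)$. In particular, $\mu\ge n-\kappa(H)-1$.*

*(iii) Suppose that both inclusions hold. Let $a$ and $b$ be the least and greatest orders in $\mathcal L\setminus\langle G,H\rangle$, with $a=+\infty$ and $b=-\infty$ if this set is empty. Then*

$$\nu=\min\{\kappa(G),a\}-1,\qquad \mu=\max\{n-2-\kappa(H),b\}+1.$$

**Proof.** (i) Let $\kappa(G)\le l\le n-2$. Some two vertices $x,y$ are separated in $G$ by a set of size $\kappa(G)$. Enlarge this set within $V\setminus xy$ to a set $S$ of size $l$. Then $G_{V\setminus S}$ is disconnected.

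Since $H$ is connected, it has paths whose ends lie in different components of $G_{V\setminus S}$. Take a shortest one, with ends $u$ and $v$. An interior vertex outside $S$ would lie in a component different from that of $u$ or from that of $v$, and would give a shorter such path. So the path lies in $H_{Suv}$. Hence $(uv|S)\in\mathbf s(G)\subseteq\mathcal L$, while $(uv|S)\notin\mathcal T(\mathbf s(H))$.

(ii) Apply (i) to $\mathcal T(\mathcal L)$. Duality exchanges the two graphs and replaces the order $l$ by $n-2-l$.

(iii) For $l<\kappa(G)$, (4) gives $\phi_l(\langle G,H\rangle)=\phi_l(\mathcal T(\mathbf s(H)))$. So $H$ fails at such an order exactly when $\mathcal L\setminus\langle G,H\rangle$ has a couple of that order. Together with (i), this gives the formula for $\nu$. The formula for $\mu$ is dual. □

**Corollary 1.** *Let $\mathcal L$ be a relation with connected graphs $G$ and $H$. If $\mathcal L$ is CC-faithful, then both inequalities in (2) are equalities. If $\kappa(G)+\kappa(H)\ge n-1$, the converse holds.*

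**Proof.** The first assertion follows from Theorem 1(iii). Conversely, the two equalities and (4) show that $\mathcal L$ agrees with $\langle G,H\rangle$ at all orders $l\le\kappa(G)-1$ and at all orders $l\ge n-\kappa(H)-1$. If $\kappa(G)+\kappa(H)\ge n-1$, this covers every order. □

**Remark 1.** In [1], both inequalities in (1) are stated for all pseudographoids. The second one needs a further hypothesis, such as the one in Theorem 1(ii), because the dual of a pseudographoid need not be a pseudographoid. For example, let $H$ be a path on $n\ge4$ vertices and let $\mathcal L=\{(uv|\emptyset):uv\notin F\}$. Then (G2) holds vacuously, $G$ is complete, and $\mu=1<n-2=n-\operatorname{so}(H)-1$.

## 4. Attaining the Bounds with Gaussoids and Discrete Distributions

By Corollary 1, both bounds are attained for a pair $(G,H)$ as soon as $\langle G,H\rangle$ belongs to the class of relations under study. We determine how much connectivity guarantees this.

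**Theorem 2.** *Let $G$ and $H$ be connected graphs on $V$.*

*(i) If $\kappa(G)+\kappa(H)\ge n$, then $\langle G,H\rangle$ is a gaussoid.*

*(ii) If $\kappa(G)+\kappa(H)\ge n+1$, then $\langle G,H\rangle=\mathbf c(P)$ for the distribution $P$ of a finite-valued random vector.*

*Both thresholds are optimal, in the following sense.*

*(iii) For all $k,h\ge1$ with $k+h=n-1$, there are graphs with $\kappa(G)=k$ and $\kappa(H)=h$ for which $\langle G,H\rangle$ is not a semigraphoid.*

*(iv) For all $k,h\ge2$ with $k+h=n$, there are graphs with $\kappa(G)=k$ and $\kappa(H)=h$ for which no finite-valued distribution has $\mathbf c(P)=\langle G,H\rangle$.*

The proof of (ii) uses two known devices: the passage from linear matroids to distributions [10], and independent products of distributions [4]. The information identity in (iv) is due to Studený; see [11].

**Proof.** (i) By (4), every order in $\mathbf s(G)$ exceeds every order in $\mathcal T(\mathbf s(H))$ by at least two. In each of (G1)–(G4), the orders of the two premises differ by at most one. So two premises in $\langle G,H\rangle$ lie both in $\mathbf s(G)$ or both in $\mathcal T(\mathbf s(H))$. The conclusion follows from (F3).

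(ii) Let vectors $(x_w)_{w\in V}$ over $\mathbb F_p$ represent a matroid with rank function $\rho$. Let $Z$ be a uniformly random vector and put $X_w=x_w^{\mathsf T}Z$. The entropy of $X_A$ is $\rho(A)\log p$. Hence $(ab|R)$ holds exactly when

$$\Delta(ab|R):=\rho(aR)+\rho(bR)-\rho(R)-\rho(abR)=0.$$

The dual matroid is representable over the same field and has rank function $|A|+\rho(V\setminus A)-\rho(V)$. It therefore gives the dual relation.

Fix $(uv|S)\notin\langle G,H\rangle$. We construct a linear matroid whose relation contains $\langle G,H\rangle$ but not $(uv|S)$. Since

$$|S|+|V\setminus Suv|=n-2\le\kappa(G)+\kappa(H)-3,$$

we have $|S|\le\kappa(G)-2$ or $|V\setminus Suv|\le\kappa(H)-2$. By duality we may assume the former. Let $C$ be the vertex set of a path from $u$ to $v$ in $H_{Suv}$. Put $d=\kappa(G)-1$ and

$$\rho(A)=\min\{d,\ |A|-\mathbf 1[C\subseteq A]\}.$$

This is the truncation to rank $d$ of the matroid whose only circuit is $C$. A generic projection represents it over $\mathbb Q$, so it is representable over $\mathbb F_p$ for large $p$. We check three properties.

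- If $(ab|R)\in\mathbf s(G)$, then $|R|\ge d+1$. So $\rho(R)=d$ and $\Delta(ab|R)=0$.
- If $(ab|R)\in\mathcal T(\mathbf s(H))$, then $|abR|\le n-\kappa(H)\le d$, and the truncation plays no role. Thus $\Delta(ab|R)\ne0$ would force $ab\subseteq C\subseteq abR$. This is impossible, because $H_C$ is connected and no path of $H_{abR}$ joins $a$ and $b$.
- Since $|S|\le d-1$, we have $\rho(S)=|S|$ and $\rho(uS)=\rho(vS)=\rho(uvS)=|S|+1$. So $\Delta(uv|S)=1$.

Take independent random vectors of this kind, one for each couple outside $\langle G,H\rangle$. Let $X_w$ be the tuple of their $w$-th components. Conditional mutual informations add over the factors, so the resulting distribution has $\mathbf c(P)=\langle G,H\rangle$.

(iii) Write $V$ as a disjoint union of $\{u\},A,B,C,D$, where $B,D\neq\emptyset$, $|C|+|D|=k$ and $|A|+|B|=h$. Let the non-edges of $G$ be the pairs between $uA$ and $B$. Let those of $H$ be the pairs between $uC$ and $D$. By (3), $\kappa(G)=k$ and $\kappa(H)=h$.

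Choose $v\in B$ and $w\in D$, and put $S=CD\setminus w$. Then $(uv|Sw)\in\mathbf s(G)$ and $(uw|S)\in\mathcal T(\mathbf s(H))$. However, $(uv|S)\notin\langle G,H\rangle$, since $u,w,v$ is a path of $G$ and $uv$ is an edge of $H$. Thus (G1) fails.

(iv) Write $V$ as a disjoint union of $\{a,b,c,d\}$, $S$ and $T$, with $|S|=k-2$ and $|T|=h-2$. Let the non-edges of $G$ join $a$ to $bT$ and $d$ to $cT$. Let those of $H$ join $a$ to $cS$ and $d$ to $bS$. A complete bipartite graph formed by non-edges of $G$ has one side contained in $\{a,d\}$, and the largest ones have $|T|+2$ vertices. By (3), $\kappa(G)=k$. In the same way, $\kappa(H)=h$.

The relation $\langle G,H\rangle$ contains $(ab|cdS)$, $(cd|abS)$, $(ac|S)$ and $(bd|S)$. For finite-valued variables, expansion into entropies gives

$$\begin{aligned}&I(a;b|cdS)+I(c;d|abS)+I(a;c|S)+I(b;d|S)\\&\qquad=I(a;c|bdS)+I(b;d|acS)+I(a;b|S)+I(c;d|S).\end{aligned}$$

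All terms are non-negative. So $\langle G,H\rangle\subseteq\mathbf c(P)$ forces $(ab|S)\in\mathbf c(P)$. But $(ab|S)\notin\langle G,H\rangle$, since $a,c,b$ is a path of $G$ and $ab$ is an edge of $H$. □

By Corollary 1, no gaussoid with the graphs in (iii) attains both bounds. Neither does any finite-valued distribution with the graphs in (iv).

## 5. Attaining the Bounds with Gaussian Distributions

For graphs $G=(V,E)$ and $H=(V,F)$, let $\mathcal M(G,H)$ be the set of positive definite correlation matrices $\Sigma$ such that

$$\Sigma_e=0\quad(e\in\mathbf V\setminus F),\qquad(\Sigma^{-1})_e=0\quad(e\in\mathbf V\setminus E).$$

This is the double Markovian correlation model of [9]. It contains the identity matrix $\mathrm{Id}$. By (F1) and (F2), each of its elements satisfies $\langle G,H\rangle\subseteq\mathbf d(\Sigma)$. Put

$$\delta=|E|+|F|-\binom n2 .$$

Dimensions of real sets are semialgebraic dimensions [12].

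**Theorem 3.** *Suppose that*

$$\deg_G(v)+\deg_H(v)\ge\frac{7n-6}{4}\qquad\text{for every }v\in V, \tag{5}$$

*which holds in particular if $\kappa(G)+\kappa(H)\ge(7n-6)/4$. Then there is a positive definite matrix $\Sigma$ with $\mathbf d(\Sigma)=\langle G,H\rangle$. The corresponding Gaussian distribution has concentration graph $G$ and covariance graph $H$, and satisfies*

$$\nu=\kappa(G)-1,\qquad\mu=n-\kappa(H)-1.$$

*More precisely, in every sufficiently small ball around $\mathrm{Id}$ the set $\mathcal M(G,H)$ has dimension $\delta$, and its elements with $\mathbf d(\Sigma)\neq\langle G,H\rangle$ form a subset of dimension at most $\delta-1$.*

The proof needs five lemmas. For a field $\Bbbk$ and $W\subseteq\mathbf V$, we identify $\Bbbk^W$ with the space of symmetric matrices that vanish on the diagonal and at all pairs outside $W$.

The first lemma holds for all pairs of graphs. It is a form of the Bourgin–Yang theorem for elementary abelian 2-groups, due to Marzantowicz, de Mattos and dos Santos [13]; see also [14]. We give a direct proof of the version we need.

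**Lemma 1.** *In every ball around $\mathrm{Id}$, the set $\mathcal M(G,H)$ has dimension at least $\delta$.*

**Proof.** Let $m=|\mathbf V\setminus E|$, so that $\delta=|F|-m$. The case $m=0$ is clear. For small $\varepsilon>0$, define $g:\mathbb R^F\to\mathbb R^m$ by

$$g_{ij}(X)=\Big(\big(\mathrm{Id}+\varepsilon X/(1+\|X\|)\big)^{-1}\Big)_{ij},\qquad ij\in\mathbf V\setminus E,$$

where $\|\cdot\|$ is the Frobenius norm. The set $Z=g^{-1}(0)$ is semialgebraically homeomorphic to the part of $\mathcal M(G,H)$ in the open $\varepsilon$-ball around $\mathrm{Id}$. For a diagonal matrix $D$ with entries $\pm1$,

$$g_{ij}(DXD)=D_{ii}D_{jj}\,g_{ij}(X). \tag{6}$$

The polynomial $\prod_{ij\in\mathbf V\setminus E}(t_i+t_j)$ over $\mathbb F_2$ is non-zero. Choose a monomial $\prod_i t_i^{d_i}$ that occurs in it. The product of spheres $\Omega=\prod_iS^{d_i}$ has dimension $m$.

Let $\Theta$ be the vector space of families $\theta=(\theta_{ij})_{ij\in F}$, where $\theta_{ij}$ is a bilinear form on $\mathbb R^{d_i+1}\times\mathbb R^{d_j+1}$. For $x\in\Omega$ put

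$$\Phi(\theta,x)=(\theta_{ij}(x_i,x_j))_{ij\in F}\in\mathbb R^F.$$

Fix $\theta$. By (6), the map $x\mapsto g(\Phi(\theta,x))$ defines a section of the bundle $\bigoplus_{ij\in\mathbf V\setminus E}L_i\otimes L_j$ over $\prod_i\mathbb{RP}^{d_i}$, where $L_i$ is the tautological line bundle of the $i$-th factor. The top Stiefel–Whitney class of this bundle is

$$\prod_{ij\in\mathbf V\setminus E}(t_i+t_j)\in\mathbb F_2[t_i:i\in V]/(t_i^{d_i+1}:i\in V).$$

It is non-zero by the choice of the $d_i$. Hence the section has a zero.

It follows that $\Phi^{-1}(Z)$ projects onto $\Theta$, so $\dim\Phi^{-1}(Z)\ge\dim\Theta$. On the other hand, for each $x\in\Omega$ the linear map $\theta\mapsto\Phi(\theta,x)$ is onto $\mathbb R^F$. Therefore

$$\dim\Phi^{-1}(Z)=m+\dim\Theta-|F|+\dim Z.$$

Comparing the two relations gives $\dim Z\ge|F|-m$. □

The next two lemmas concern entries of the square of a symmetric matrix. These will be the lowest-order equations of the model. Analogous equations for $AA^{\mathsf T}$, with $A$ unrestricted, define the Lovász–Saks–Schrijver ideals [15,16]. Here $A$ is symmetric and has prescribed zeros.

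**Lemma 2.** *Let $Y$ be a symmetric $n\times n$ matrix of rank $r$ over a field $\Bbbk$ of characteristic different from two. Consider the quadratic form $Q_Y(A)=\operatorname{tr}(YA^2)$ on symmetric matrices.*

*(i) Let the rows indexed by $I$ be a basis of the row space of $Y$, and let $J=V\setminus I$. On the space $\mathcal A_I$ of symmetric matrices with $A_{JJ}=0$, the form $Q_Y$ has rank at least $r(n-r+1)$.*

*(ii) If $r>n/2$, then $Q_Y$ has rank at least $n(n+2)/4$.*

**Proof.** The polar form of $Q_Y$ is $(A,A')\mapsto\operatorname{tr}((YA+AY)A')$.

(i) We have $\dim\mathcal A_I=rn-\binom r2$. The columns of $Y$ indexed by $I$ are independent, so the coordinate projection $\ker Y\to\Bbbk^J$ is bijective.

Let $A$ lie in the radical of $Q_Y$ on $\mathcal A_I$, and put $W=YA+AY$. Then $W$ vanishes outside $J\times J$. Also $x^{\mathsf T}Wy=0$ for all $x,y\in\ker Y$. By the bijection above, $W=0$. Thus $YA$ is skew-symmetric, and its columns lie in the column space of $Y$. Such matrices form a space of dimension $\binom r2$.

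The map $A\mapsto YA$ is injective on $\mathcal A_I$. Indeed, if $YA=0$, then the columns of $A$ indexed by $J$ lie in $\ker Y$ and have zero $J$-part, so they vanish. By symmetry, the remaining columns then have zero $J$-part, and they vanish too.

The radical therefore has dimension at most $\binom r2$. The rank is at least $rn-2\binom r2=r(n-r+1)$.

(ii) We may assume that $\Bbbk$ is algebraically closed. It suffices to show that the radical, which consists of the symmetric $A$ with $YA+AY=0$, has dimension at most $n^2/4$. For such an $A$, the symmetric form $a(x,y)=x^{\mathsf T}Ay$ satisfies

$$a(Yx,y)=-a(x,Yy). \tag{7}$$

Let $U_\lambda$ denote the generalized eigenspaces of $Y$. By (7), $a(U_\lambda,U_{\lambda'})=0$ unless $\lambda+\lambda'=0$. Choose one element from each pair $\{\lambda,-\lambda\}$ of non-zero scalars. Let $U_+$ be the sum of the spaces $U_\lambda$ for the chosen scalars, and $U_-$ the sum for their negatives. Put $n_0=\dim U_0$ and $n_1=n-n_0$.

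The form $a$ is determined by its restrictions to $U_+\times U_-$ and $U_0\times U_0$. The first restriction has at most $n_1^2/4$ parameters.

For the second, take Jordan chains of $U_0$ with generators $z_1,\dots,z_k$ and lengths $m_1,\dots,m_k$. Here $k=n-r\le(n-1)/2$. By (7) and symmetry, the restriction is determined by the numbers

$$a(z_s,Y^jz_t)=(-1)^ja(Y^jz_s,z_t),\qquad s\le t,\quad j\ge0.$$

These vanish for $j\ge\min(m_s,m_t)$, and also when $s=t$ and $j$ is odd. The number of parameters is thus at most

$$\sum_{s<t}\frac{m_s+m_t}2+\sum_s\frac{m_s+1}2=\frac{k(n_0+1)}2 .$$

If $n_0=0$, then $k=0$ and the total is at most $n^2/4$. Otherwise $n_1\le n-1$, and the total is at most $(n-1)(n_1+n_0+1)/4=(n^2-1)/4$. □

**Lemma 3.** *Let $\Lambda'$ and $N'$ be disjoint subsets of $\mathbf V$. For $I\subseteq V$, let $\alpha(I)$ count the pairs outside $\Lambda'$ that meet $I$, and let $\beta(I)$ count the pairs in $N'$ that meet $I$. Put $\omega=\alpha+\beta$. Suppose that*

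$$2\omega(I)\le r(n-r+1)\ \text{ whenever }\ 2\le r=|I|\le \frac n2,\qquad 2\omega(V)\le\frac{n(n+2)}4. \tag{8}$$

*Then the set $\{A\in\mathbb C^{\Lambda'}:(A^2)_e=0\text{ for all }e\in N'\}$ has complex dimension at most $|\Lambda'|-|N'|$.*

**Proof.** We first count solutions over $\mathbb F_q$, where $q$ is a power of $3$. Let $z(q)$ be their number, and let $\psi$ be a non-trivial additive character. For $Y\in\mathbb F_q^{N'}$ we have $Q_Y(A)=2\sum_{e\in N'}Y_e(A^2)_e$. Let $R(Y)$ be the rank of this form on $\mathbb F_q^{\Lambda'}$. Orthogonality of characters and the absolute value of a quadratic Gauss sum give

$$z(q)=q^{-|N'|}\sum_Y\sum_{A}\psi(Q_Y(A))\le q^{|\Lambda'|-|N'|}\sum_Yq^{-R(Y)/2}. \tag{9}$$

For $ij\in N'$ we have $A_{ij}=0$, so adding a diagonal matrix to $A$ does not change $(A^2)_{ij}$. Hence $R(Y)$ is also the rank of $Q_Y$ on the space $\mathcal A'$ of all symmetric matrices whose off-diagonal support lies in $\Lambda'$. Restriction to a subspace of codimension $c$ lowers the rank of a quadratic form by at most $2c$.

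We split the last sum in (9) according to $r=\operatorname{rank}Y$. The matrix $Y=0$ contributes $1$. Every other $Y$ has $r\ge2$, because its diagonal is zero.

Fix $I$ with $2\le r=|I|\le n/2$, and consider the matrices $Y$ whose rows indexed by $I$ are a basis of the row space. Such a matrix is determined by those rows, since $Y=Y_{VI}Y_{II}^{-1}Y_{IV}$. So there are at most $q^{\beta(I)}$ of them. The space $\mathcal A'\cap\mathcal A_I$ has codimension $\alpha(I)$ in $\mathcal A_I$, and Lemma 2(i) gives

$$R(Y)\ge r(n-r+1)-2\alpha(I)\ge2\beta(I).$$

These matrices therefore contribute at most $1$ in total.

Finally, there are at most $q^{\beta(V)}$ matrices with $r>n/2$. For each of them, Lemma 2(ii) gives $R(Y)\ge n(n+2)/4-2\alpha(V)\ge2\beta(V)$. They also contribute at most $1$.

Thus $z(q)\le(2^n+2)\,q^{|\Lambda'|-|N'|}$ for every power $q$ of $3$. By the Lang–Weil estimate [17], an algebraic set over $\mathbb F_3$ of dimension $d$ has at least $q^d/2$ points over $\mathbb F_q$ for infinitely many such $q$. So the dimension in characteristic $3$ is at most $|\Lambda'|-|N'|$.

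The equations are homogeneous and have integer coefficients. Reduction modulo $3$ cannot increase the rank of an integer matrix. Hence the Hilbert function of the quotient ring over $\mathbb C$ is bounded by the one over $\mathbb F_3$, and the dimension bound holds over $\mathbb C$. □

The next lemma will turn the leading term of a partial covariance into a monomial, at the cost of few additional equations.

**Lemma 4.** *Consider a graph on $Suv$ in which $u$ and $v$ are joined by a path and every edge has weight $1$ or $2$. There are a $u$–$v$ path $\pi$ of minimum weight and a set $D$ of at most $|S|$ edges, none on $\pi$, such that every other $u$–$v$ path of minimum weight uses an edge of $D$.*

**Proof.** Call the $u$–$v$ paths of minimum weight *geodesics*, and let $\ell(x)$ be the weighted distance from $u$ to $x$. Call $(x,y)$ an *arc* if some geodesic traverses the edge $xy$ from $x$ to $y$. The weight of this edge is then $\ell(y)-\ell(x)$. Starting at $u$ and following arcs, one always reaches $v$ along a geodesic. Construct $\pi$ in this way, choosing an arc of weight $2$ whenever one is available.

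We claim that no vertex $y$ receives two arcs from vertices of $\pi$. Since $\ell$ increases strictly along $\pi$, the tails $x,x'$ of two such arcs would satisfy $\ell(x)=\ell(y)-2$ and $\ell(x')=\ell(y)-1$. Then $\pi$ would leave $x$ by an arc of weight $1$, although the arc $(x,y)$ has weight $2$. This contradicts the construction.

All heads of arcs lie in $Sv$, so at most $|S|+1$ arcs have their tail on $\pi$. Let $D$ consist of the edges of those arcs that are not edges of $\pi$. Since $\pi$ has at least one edge, $|D|\le|S|$. Any other geodesic uses an edge of $D$ where it first departs from $\pi$. □

**Lemma 5.** *Assume (5), and let $(uv|S)\notin\langle G,H\rangle$. In a sufficiently small ball around $\mathrm{Id}$, the set $\{\Sigma\in\mathcal M(G,H):(uv|S)\in\mathbf d(\Sigma)\}$ has dimension at most $\delta-1$, and $\mathcal M(G,H)$ has dimension at most $\delta$.*

**Proof.** Sending $\Sigma$ to the correlation matrix of $\Sigma^{-1}$ is a continuous semialgebraic involution that fixes $\mathrm{Id}$. It exchanges $\mathcal M(G,H)$ with $\mathcal M(H,G)$ and dualizes the relations. As (5) and $\delta$ are symmetric in the two graphs, we may assume that

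$$|S|\le(n-2)/2. \tag{10}$$

*Step 1: the leading terms.* Put

$$\Lambda=E\cap F,\qquad B=F\setminus E,\qquad N=\mathbf V\setminus(E\cup F).$$

Then $\mathbf V\setminus E=B\cup N$ and $\delta=|\Lambda|-|N|$. Write $\Sigma=\mathrm{Id}+X$, where now $X\in\mathbb C^F$ is close to $0$. Let $Z$ be the complex set defined by

$$(\Sigma^{-1})_e=0\quad(e\in B\cup N),\qquad f:=\Sigma_{uv}-\Sigma_{uS}\Sigma_{SS}^{-1}\Sigma_{Sv}=0 .$$

We shall prove that its local dimension at $0$ satisfies $\dim_0Z\le\delta-1$.

Give the edge $e$ and the variable $X_e$ weight $1$ if $e\in\Lambda$, and weight $2$ if $e\in B$. Let $A\in\mathbb C^\Lambda$ be the part of $X$ supported on $\Lambda$. From $\Sigma^{-1}=\mathrm{Id}-X+X^2-\cdots$ we obtain, up to terms of weight at least $3$,

$$(\Sigma^{-1})_e\equiv(A^2)_e-X_e\quad(e\in B),\qquad(\Sigma^{-1})_e\equiv(A^2)_e\quad(e\in N).$$

Expanding $\Sigma_{SS}^{-1}$ in the same way writes $f$ as a sum over the walks of $H$ from $u$ to $v$ with interior in $S$. A walk with $j$ edges contributes $(-1)^{j-1}$ times the product of its variables. Such walks exist, since $(uv|S)\notin\mathcal T(\mathbf s(H))$. The part $f_0$ of $f$ of lowest weight is the corresponding sum over the $u$–$v$ paths of minimum weight in $H_{Suv}$.

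Let $Z_0\subseteq\mathbb C^F$ be defined by

$$X_e=(A^2)_e\quad(e\in B),\qquad(A^2)_e=0\quad(e\in N), \tag{11}$$

together with $f_0=0$. Then $\dim_0Z\le\dim_0Z_0$. To see this, multiply each variable of weight $w$ by $t^w$, and divide each equation by $t$ raised to the weight of its displayed leading part. This gives a holomorphic family whose fibre at $t=0$ is $Z_0$. For $t\ne0$, the germ of the fibre at $0$ is isomorphic to that of $Z$. Upper semicontinuity of fibre dimension gives the inequality.

*Step 2: reduction to quadrics.* Apply Lemma 4 to $H_{Suv}$, obtaining $\pi$ and $D$. Let $Z_1$ be the part of $Z_0$ on which $X_e=0$ for all $e\in D$. Under these equations, $f_0=\pm\prod_{e\in\pi}X_e$. Hence $Z_1$ is the union, over the edges $e_0$ of $\pi$, of the sets defined by (11) and

$$X_e=0\qquad(e\in D':=D\cup\{e_0\}).$$

Fix $e_0$ and eliminate the variables $X_e$ with $e\in B$. The corresponding set is isomorphic to

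$$\{A\in\mathbb C^{\Lambda'}:(A^2)_e=0\text{ for }e\in N'\},\qquad \Lambda'=\Lambda\setminus D',\quad N'=N\cup(D'\cap B). \tag{12}$$

*Step 3: verification of (8).* Define $\omega$ from $\Lambda'$ and $N'$ as in Lemma 3. A pair $e$ that meets $I$ contributes

$$\mathbf 1[e\notin E]+\mathbf 1[e\notin F]+\mathbf 1[e\in D']$$

to $\omega(I)$. By (5), the first two terms, summed over the pairs containing a given vertex, total at most $(n-2)/4$. By (10), $|D'|\le|S|+1\le n/2$. For $2\le r=|I|\le n/2$ we therefore have

$$2\omega(I)\le\frac{r(n-2)}2+n=r(n-r+1)-(r-2)\Big(\frac n2-r\Big)\le r(n-r+1).$$

Since each pair has two ends, we also have

$$2\omega(V)\le\frac{n(n-2)}4+n=\frac{n(n+2)}4 .$$

*Step 4: conclusion.* By Lemma 3, each set (12) has dimension at most $|\Lambda'|-|N'|=\delta-|D|-1$. So $\dim Z_1\le\delta-|D|-1$. The set $Z_1$ is cut out of $Z_0$ by $|D|$ equations that vanish at $0$, and each such equation lowers the local dimension by at most one. Therefore

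$$\dim_0Z\le\dim_0Z_0\le\delta-1.$$

For the same reason, dropping the equation $f=0$ from $Z$ leaves a set of local dimension at most $\delta$. Near $0$, both sets are algebraic. The real points of a complex algebraic set of dimension $d$ have real dimension at most $d$. Both assertions follow once the ball avoids the components that do not pass through $0$. □

**Proof of Theorem 3.** There are finitely many couples outside $\langle G,H\rangle$. Take a ball around $\mathrm{Id}$ in which Lemma 5 applies to all of them. In this ball, $\mathcal M(G,H)$ has dimension exactly $\delta$, by Lemmas 1 and 5. Its elements that satisfy some couple outside $\langle G,H\rangle$ form a finite union of sets of dimension at most $\delta-1$. Hence some element satisfies no such couple, and for it $\mathbf d(\Sigma)=\langle G,H\rangle$.

By (5), both graphs have minimum degree at least $(3n-2)/4$, so they are connected. They are therefore the two graphs of $\mathbf d(\Sigma)$. Corollary 1 gives the values of $\mu$ and $\nu$. □

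## 6. A Discussion of the Gaussian Threshold

Theorems 2 and 3 are two-graph versions of the existence theorems of Geiger and Pearl [4] and of Lněnička and Matúš [5]. For one graph, discrete and Gaussian realizations always both exist. For two graphs, the Gaussian class needs substantially more connectivity.

**Proposition 1.** *(i) Let $n\ge4$, and let $k,h\le n-2$ satisfy $k+h=\lfloor3n/2\rfloor-2$. There are connected graphs with $\kappa(G)=k$ and $\kappa(H)=h$ that are not the concentration and covariance graphs of any regular Gaussian distribution.*

*(ii) Let $n=3t-1$ with $t\ge2$. There are connected graphs with $\deg_G(v)+\deg_H(v)\ge(5n-7)/3$ for all $v$ such that $\langle G,H\rangle$ is not a semigraphoid.*

**Proof.** (i) Put $m=\lceil n/2\rceil$, $p=n-k$ and $q=n-h$. Then $p,q\ge2$ and $p+q=m+2$. Split $\mathbb Z_m$ into cyclic intervals $J_G$ and $J_H$ of sizes $p-1$ and $q-1$. Let $V$ be the disjoint union of a copy $V_1$ of $\mathbb Z_m$ and a copy $V_2$ of a subset of $\mathbb Z_m$ of size $n-m$. Make $V_1$ and $V_2$ cliques in both graphs. For $i\in V_1$ and $j\in V_2$, omit $ij$ from $G$ exactly when $j-i\in J_G$, and from $H$ exactly when $j-i\in J_H$.

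Suppose that no edge of $G$ joins the non-empty sets $A\subseteq V_1$ and $B\subseteq V_2$. Then $B$ is disjoint from $A+J_H$, which is therefore a proper subset of $\mathbb Z_m$. Adding $\{0,1\}$ to a non-empty proper subset of $\mathbb Z_m$ increases its size. Hence $|A+J_H|\ge|A|+q-2$, and

$$|A|+|B|\le m-q+2=p.$$

Equality holds for a vertex of $V_2$ and its $p-1$ non-neighbours. By (3), $\kappa(G)=k$, and likewise $\kappa(H)=h$. Both numbers are at least $n-m\ge2$.

By [9, Theorem 3.23], every matrix in $\mathcal M(G,H)$ is block diagonal with respect to the components of $G\cap H$. Here no common edge joins $V_1$ and $V_2$. So the covariance graph of such a matrix is disconnected and cannot equal $H$.

(ii) In the construction for Theorem 2(iii), take $|A|=|C|=t-1$ and $|B|+|D|=t$. At each vertex, the two graphs together miss at most $t=(n+1)/3$ edges. □

For $n\ge6$, the pairs in (i) have a CC-faithful finite-valued distribution by Theorem 2(ii), although no regular Gaussian distribution has these two graphs.

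## 7. Conclusions

The limits on what a covariance graph and a concentration graph can describe are given by vertex connectivity. The bounds (2) are attained for every pair of graphs above an explicit connectivity threshold, and this threshold is exact for gaussoids and for finite-valued distributions.

For regular Gaussian distributions, the optimal leading constant lies between $3/2$ and $7/4$ under a condition on $\kappa(G)+\kappa(H)$. Under a degree condition of the form (5), it lies between $5/3$ and $7/4$. Determining these two constants remains open.

## 8. Notations

- $\mathbf V$: the unordered pairs of distinct elements of $V$, where $|V|=n$.
- $G=(V,E)$ and $H=(V,F)$: the concentration and covariance graphs.
- $\kappa$ and $\operatorname{so}$: vertex connectivity and separability order.
- $\mathbf c(P)$, $\mathbf d(\Sigma)$, $\mathbf s(G)$: the relations of a distribution, a covariance matrix and a graph.
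- $\mathcal T(\mathcal L)$ and $\phi_l(\mathcal L)$: the dual of $\mathcal L$ and its part of order $l$.
- $\langle G,H\rangle$: the relation $\mathbf s(G)\cup\mathcal T(\mathbf s(H))$.
- $\mathcal M(G,H)$: the double Markovian correlation model.

## References

1. Malouche, D. Describing conditional independence statements using undirected graphs. *Axioms* **2023**, *12*, 1109.
2. Lauritzen, S.L. *Graphical Models*; Oxford University Press, 1996.
3. Kauermann, G. On a dualization of graphical Gaussian models. *Scand. J. Stat.* **1996**, *23*, 105–116.
4. Geiger, D.; Pearl, J. Logical and algorithmic properties of conditional independence and graphical models. *Ann. Stat.* **1993**, *21*, 2001–2021.
5. Lněnička, R.; Matúš, F. On Gaussian conditional independence structures. *Kybernetika* **2007**, *43*, 327–342.
6. Malouche, D. Implication of faithfulness assumption. *Sankhyā B* **2022**, *84*, 495–515.
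7. Becker, A.; Geiger, D.; Meek, C. Perfect tree-like Markovian distributions. *Probab. Math. Stat.* **2005**, *25*, 231–239.
8. Malouche, D.; Rajaratnam, B. Gaussian covariance faithful Markov trees. *J. Probab. Stat.* **2011**, 152942.
9. Boege, T.; Kahle, T.; Kretschmer, A.; Röttger, F. The geometry of Gaussian double Markovian distributions. *Scand. J. Stat.* **2023**, *50*, 665–696. Numbering follows arXiv:2107.00134.
10. Matúš, F. Probabilistic conditional independence structures and matroid theory: background. *Int. J. Gen. Syst.* **1994**, *22*, 185–196.
11. Studený, M. Conditional independence structures over four discrete random variables revisited: conditional Ingleton inequalities. *IEEE Trans. Inf. Theory* **2021**, *67*, 7030–7049.
12. Bochnak, J.; Coste, M.; Roy, M.-F. *Real Algebraic Geometry*; Springer, 1998.
13. Marzantowicz, W.; de Mattos, D.; dos Santos, E.L. Bourgin–Yang versions of the Borsuk–Ulam theorem for $p$-toral groups. *J. Fixed Point Theory Appl.* **2017**, *19*, 1427–1437.
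14. Crabb, M.C. Borsuk–Ulam theorems for elementary abelian 2-groups. *arXiv* **2022**, arXiv:2201.09564.
15. Lovász, L.; Saks, M.; Schrijver, A. Orthogonal representations and connectivity of graphs. *Linear Algebra Appl.* **1989**, *114/115*, 439–454.
16. Conca, A.; Welker, V. Lovász–Saks–Schrijver ideals and coordinate sections of determinantal varieties. *Algebra Number Theory* **2019**, *13*, 455–484.
17. Lang, S.; Weil, A. Number of points of varieties in finite fields. *Amer. J. Math.* **1954**, *76*, 819–827.
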